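# A short proof for the baseline Shapley value of feature groups on tree models

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu, Zhou, Ni and Gao showed that the baseline Shapley value of a feature group can be computed exactly in polynomial time on an axis-parallel binary decision tree. Their proof, like the related proofs for individual features, solves a separate game for every leaf. We give a proof that needs no such games. The value is a difference of two average predictions over a random ordering, and we reveal this ordering only as the tree asks about it. One count of gaps and one induction then suffice. For a tree with $m$ leaves and $d$ features, and for one instance, baseline and group, the resulting recursion takes $O(m+d)$ arithmetic operations. We also recover the membership criterion and all the leaf weights of Xu et al., with their case analysis replaced by one formula.

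**Keywords** interpretability, Shapley value, decision tree, rule of succession

## 1 Introduction

The Shapley value [1] is a standard tool for explaining the predictions of tree models. Its definition has exponentially many terms, so an efficient exact algorithm needs an argument for why these terms collapse.

Several such arguments are known. Lundberg et al. [2] introduced interventional TreeSHAP. Laberge and Pequignot [3] proved it correct and extended it to blocks of one-hot encoded features. Zern et al. [4] reformulated it through decision paths, and Nadel and Wettenstein [5] through Boolean formulas.

Xu et al. [6] studied the *Baseline Group Shapley value* (BGShapvalue) of an arbitrary feature group. Consider an axis-parallel binary tree with $m$ leaves, depth $h$ and $d$ features. Their main result is that the BGShapvalue can be computed in $O(md)$ time, or in $O(mh)$ time after $O(d^2)$ preprocessing. It rests on their Theorem 1, which describes the coalitions that reach a leaf, and on the leaf weights derived from that description.

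All of these derivations determine what a player contributes to each leaf. We average the prediction of the whole tree instead, and subtract only at the end. Our contributions are the following:

- We prove the main result of [6] from one observation: a new item in a random ordering is equally likely to fall into each gap between the items already placed. The proof uses no decomposition into leaves, no removal of dummy players and no binomial identity. It gives $O(m)$ time per group after $O(d)$ preprocessing (Theorem 1).
- We derive Theorem 1 of [6] and all of its leaf weights in a few lines (Theorem 2), and recover its bound for evaluating all individual features at once (Corollary 1). The first proof needs neither of these.

The contribution is the proof. A linear running time can also be obtained by adapting the algorithms of [2,3].

Section 2 gives the definition and the only lemma. Section 3 contains the proofs of the main results. Section 4 compares them with earlier work, and Section 5 concludes.

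## 2 Baseline group Shapley value

Write $[d]=\{1,\ldots,d\}$, and let $\mathbb{I}[\cdot]$ denote the indicator function. Fix a model $f\colon\mathbb{R}^d\to\mathbb{R}$, a target instance $\boldsymbol{x}^*$ and a baseline $\boldsymbol{x}'$. For $S\subseteq[d]$, the instance $c(S)$ has $k$th coordinate $x_k^*$ if $k\in S$, and $x_k'$ otherwise. The BGShapvalue [6] of a group $T\subseteq[d]$, an instance of the generalized Shapley value [7], is

$$\phi_f(T)=\sum_{S\subseteq[d]\setminus T}p(|S|)\big(f(c(S\cup T))-f(c(S))\big),\qquad p(s)=\frac{s!\,(d-|T|-s)!}{(d-|T|+1)!}. \tag{1}$$

We use the usual random-order reading of this sum [1]. Arrange the features of $[d]\setminus T$ and one marker $\star$ in uniformly random order, and let $R$ be the set of features before $\star$. For $S\subseteq[d]\setminus T$, exactly $|S|!\,(d-|T|-|S|)!$ orderings have $R=S$. Hence $\Pr[R=S]=p(|S|)$, and

$$\phi_f(T)=\mathbb{E}\big[f(c(R\cup T))\big]-\mathbb{E}\big[f(c(R))\big]. \tag{2}$$

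For disjoint $P,Q\subseteq[d]$, let $\mathcal{E}(P,Q)$ be the event that all of $P\setminus T$ comes before $\star$ and all of $Q\setminus T$ comes after it. This event has positive probability. Whenever such a pair is under discussion, we write

$$a=|P\setminus T|\quad\text{and}\quad b=|Q\setminus T|.$$

The following lemma is a form of Laplace's rule of succession [8], with its folklore proof.

**Lemma 1** For disjoint $P,Q\subseteq[d]$ and a feature $k\notin P\cup Q\cup T$,

$$\Pr[k\in R\mid\mathcal{E}(P,Q)]=\frac{a+1}{a+b+2}.$$

**Proof** Condition on any relative order of $\star$ and the $a+b$ features of $(P\cup Q)\setminus T$ for which $\mathcal{E}(P,Q)$ holds. These items leave $a+b+2$ gaps, counting both ends, and $k$ is equally likely to lie in each. Exactly $a+1$ of the gaps are before $\star$. □

## 3 Our recursive approach

From now on, $f$ is an axis-parallel binary tree with $m$ leaves and depth $h$. Each internal node compares one feature with a threshold and passes the instance to one of its two children. A feature may be tested several times on a path. Leaf $j$ outputs $r_j$.

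As in [6], arithmetic operations and array accesses have unit cost. The group $T$ is given by its indicator vector. Since Eq. (1) is linear in $f$, a weighted sum of trees can be treated one tree at a time.

### 3.1 Recursion for the BGShapvalue

At an internal node $v$, let $k$ be the feature tested. Let $v^*$ and $v'$ be the children that this test selects for $\boldsymbol{x}^*$ and $\boldsymbol{x}'$, respectively. For disjoint $P,Q\subseteq[d]$ with $T\subseteq P\cup Q$, define $G_v(P,Q)$ by the first line that applies:

$$G_v(P,Q)=\begin{cases}
r_v, & v\text{ is a leaf},\\[2pt]
G_{v^*}(P,Q), & k\in P,\\[2pt]
G_{v'}(P,Q), & k\in Q\text{ or }v^*=v',\\[4pt]
\dfrac{(a+1)\,G_{v^*}(P\cup\{k\},Q)+(b+1)\,G_{v'}(P,Q\cup\{k\})}{a+b+2}, & \text{otherwise}.
\end{cases} \tag{3}$$

Here $P$ holds the features already assigned to $\boldsymbol{x}^*$, and $Q$ those already assigned to $\boldsymbol{x}'$.

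**Theorem 1** For every such tree $f$, all $\boldsymbol{x}^*,\boldsymbol{x}'\in\mathbb{R}^d$ and every $T\subseteq[d]$,

$$\phi_f(T)=G_{\mathrm{root}}(T,\emptyset)-G_{\mathrm{root}}(\emptyset,T). \tag{4}$$

After one $O(d)$ initialization that depends only on $d$, the right side can be evaluated in $O(m)$ time with $O(h+d)$ working memory.

**Proof** Let $f_v$ be the function computed by the subtree at $v$. We show by induction from the leaves that

$$G_v(P,Q)=\mathbb{E}\big[f_v(c(R\cup P))\mid\mathcal{E}(P,Q)\big]. \tag{5}$$

This is clear at a leaf. On $\mathcal{E}(P,Q)$, the set $R\cup P$ contains $P$ and avoids $Q$. So the instance $c(R\cup P)$ moves to $v^*$ in the second line of Eq. (3), and to $v'$ in the third.

In the last line, $k\notin P\cup Q$, and hence $k\notin T$. The event $\mathcal{E}(P,Q)$ splits into two parts:

- On $\mathcal{E}(P\cup\{k\},Q)$ we have $k\in R$. The instance moves to $v^*$, and $R\cup P=R\cup P\cup\{k\}$.
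- On $\mathcal{E}(P,Q\cup\{k\})$ we have $k\notin R$. The instance moves to $v'$.

By Lemma 1, these parts have conditional probabilities $(a+1)/(a+b+2)$ and $(b+1)/(a+b+2)$. This proves Eq. (5). The events $\mathcal{E}(T,\emptyset)$ and $\mathcal{E}(\emptyset,T)$ always hold, so Eq. (4) is exactly Eq. (2).

For the cost, keep the counters $a,b$, one bit saying whether $T$ was placed in $P$ or in $Q$, and an initially blank array of length $d$ marking $P\setminus T$ and $Q\setminus T$. Update them before each recursive call and restore them afterwards, in constant time. The recursion branches only into distinct children, so each of the two evaluations visits each of the $2m-1$ nodes at most once. The stack has depth $O(h)$, and the array ends blank and can be reused. □

This completes the proof of the main result. Theorem 1 implies the $O(md)$ and $O(mh)$ time bounds of [6] for one group, and its $O(m+d)$ memory bound.

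**Example** Take $\boldsymbol{x}^*=(1,1,1,1)$, $\boldsymbol{x}'=(0,0,0,0)$ and $T=\{1,2\}$. Consider the tree whose root tests feature 3 and which computes, on binary inputs,

$$f(\boldsymbol{x})=x_3\Big(x_4\big(x_1r_1+(1-x_1)r_2\big)+(1-x_4)r_3\Big)+(1-x_3)\big(x_2r_4+(1-x_2)r_5\big).$$

Eq. (3) gives

$$G_{\mathrm{root}}(T,\emptyset)=\tfrac12\big(\tfrac23r_1+\tfrac13r_3\big)+\tfrac12r_4,\qquad G_{\mathrm{root}}(\emptyset,T)=\tfrac12\big(\tfrac23r_2+\tfrac13r_3\big)+\tfrac12r_5.$$

Thus $\phi_f(T)=\frac13(r_1-r_2)+\frac12(r_4-r_5)$. Eq. (1) agrees: the sets $\emptyset,\{3\},\{4\},\{3,4\}$ have weights $\frac13,\frac16,\frac16,\frac13$ and differences $r_4-r_5,\ 0,\ r_4-r_5,\ r_1-r_2$.

### 3.2 Closed form for the weights of leaves

Xu et al. also determine the coefficient of each leaf, and we now recover these statements. Let $C_j=I_{1,j}\times\cdots\times I_{d,j}$ be the cell of leaf $j$. Since $f(\boldsymbol{x})=\sum_jr_j\,\mathbb{I}[\boldsymbol{x}\in C_j]$, Eq. (2) gives $\phi_f(T)=\sum_jw_{j,T}\,r_j$, where

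$$w_{j,T}=\Pr[c(R\cup T)\in C_j]-\Pr[c(R)\in C_j] \tag{6}$$

is the leaf weight of [6]. Record the coordinates in which each instance misses the cell:

$$P_j=\{k\colon x'_k\notin I_{k,j}\}\quad\text{and}\quad Q_j=\{k\colon x^*_k\notin I_{k,j}\}.$$

**Theorem 2** For every leaf $j$ and every $S\subseteq[d]$,

$$c(S)\in C_j\iff P_j\subseteq S\subseteq[d]\setminus Q_j. \tag{7}$$

For every $T\subseteq[d]$, we have $w_{j,T}=0$ if $P_j\cap Q_j\neq\emptyset$. Otherwise, with $a=|P_j\setminus T|$ and $b=|Q_j\setminus T|$,

$$w_{j,T}=\frac{a!\,b!}{(a+b+1)!}\Big(\mathbb{I}[T\cap Q_j=\emptyset]-\mathbb{I}[T\cap P_j=\emptyset]\Big). \tag{8}$$

**Proof** The coordinates in which $c(S)$ misses the cell form the set $(Q_j\cap S)\cup(P_j\setminus S)$, which proves Eq. (7). If $P_j$ meets $Q_j$, then no $S$ qualifies and the weight is zero.

Otherwise, put $\mathcal{E}=\mathcal{E}(P_j,Q_j)$. By Eq. (7), $c(R\cup T)\in C_j$ exactly when $\mathcal{E}$ holds and $T\cap Q_j=\emptyset$. Likewise, $c(R)\in C_j$ exactly when $\mathcal{E}$ holds and $T\cap P_j=\emptyset$. The event $\mathcal{E}$ holds for $a!\,b!$ of the $(a+b+1)!$ equally likely relative orders of the items it involves. Substituting into Eq. (6) gives Eq. (8). □

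We translate this into the notation of [6]. There, $L_j$ is the set of features tested on the path to leaf $j$, so it contains $P_j\cup Q_j$. The other sets used there are

$$A_j=L_j\setminus Q_j,\quad B_j=L_j\setminus P_j,\quad T_j=T\cap L_j,\quad D_j=(A_j\cap B_j)\cup([d]\setminus L_j)=[d]\setminus(P_j\cup Q_j).$$

The hypothesis $A_j\cup B_j=L_j$ means $P_j\cap Q_j=\emptyset$, and then $P_j=A_j\setminus B_j$. Under this hypothesis, Eq. (7) reads

$$c(S)\in C_j\iff S=(A_j\setminus B_j)\cup S'\ \text{ for some }S'\subseteq D_j,$$

which is Theorem 1 of [6].

The two indicators in Eq. (8) test $T_j\subseteq A_j$ and $T_j\subseteq B_j$, so their difference gives the signs $0,0,+1,-1$ of the four cases in [6]. Finally, $\mathcal{E}$ says that $R=(P_j\setminus T)\cup S'$ for some $S'\subseteq D_j\setminus T$. With $\tau=|D_j\setminus T|$, this gives

$$\sum_{s=0}^{\tau}\binom{\tau}{s}p(a+s)=\Pr[\mathcal{E}]=\frac{a!\,b!}{(a+b+1)!}.$$

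The left side is the sum by which [6] expresses its nonzero weights. Hence Theorem 2 also contains Eqs. (14) and (16)–(19) of that paper.

### 3.3 Extensions of a feature group

The greedy search in [6] first evaluates all individual features, in $O(md)$ time or in $O(mh)$ time after preprocessing. It then evaluates groups $T\cup\{i\}$ in $O(m)$ time each. Theorem 1 gives the $O(md)$ and $O(m)$ bounds directly. The remaining bound is the case $T=\emptyset$ of the next statement, in which the term $d$ pays for preprocessing and output.

**Corollary 1** For a tree as above and any $T\subseteq[d]$, the values $\phi_f(T\cup\{i\})$ for all $i\in[d]\setminus T$ can be computed together in $O(mh+d)$ time.

**Proof** Tabulate the factorials up to $(d+1)!$, and initialize every output to $\phi_f(T)$. For each leaf $j$, an $O(h)$ scan of its path finds $P_j$, $Q_j$ and the sizes of their parts inside and outside $T$. By Theorem 2, $w_{j,T\cup\{i\}}=w_{j,T}$ unless $i\in P_j\cup Q_j$. For each of these at most $h$ features outside $T$, Theorem 2 gives $r_j(w_{j,T\cup\{i\}}-w_{j,T})$ in constant time. Add this amount to output $i$. □

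## 4 Related work

Among correctness proofs for trees, the closest to ours is that of Laberge and Pequignot [3]. They split the tree into paths, classify edges into four types, discard the paths whose games vanish, and identify the dummy players of the other paths. A reduction lemma removes these players, after which each path game is solved. Their Partition-TreeSHAP treats a block of coordinates as one player, and Eq. (1) corresponds to the partition into $T$ and singletons.

Zern et al. [4] work with the indicator games of leaves. Nadel and Wettenstein [5] write each leaf as a conjunction of literals and use the null-player-out property. Witter et al. [9] extend the path decomposition to probabilistic values, and Thies et al. [10] extend it to interaction indices through the Möbius transform. The observation in Eq. (7) and the case $|T|=1$ of Eq. (8) appear in this line of work [3–5], and the general case also follows by merging $T$ into one player. Xu et al. [6] keep the irrelevant features and sum over them, which leads to their binomial sums and to a table for evaluating them.

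These proofs must describe the coalitions that reach a leaf, account for the irrelevant features, and evaluate a coefficient according to how the explained player meets the path. The proof of Theorem 1 has none of these steps. An irrelevant feature is never revealed, and a contradictory path is never entered. The explained group only fixes the starting state. The recursion is itself the algorithm, so there is no separate step that assembles leaf formulas into a traversal.

The individual ingredients are known. Branching only when the instance and baseline disagree on an unassigned feature is the traversal of interventional TreeSHAP [2], which applies factorial weights at the leaves. Friedman [11] averaged a tree by a weighted traversal, with weights taken from the training data. Kolpaczki et al. [12] split the Shapley value into two averages for the purpose of sampling. The probabilities in Lemma 1 are those of the Pólya urn [13]. They can also be derived from Owen's integral representation [14], which underlies recent quadrature methods for trees [15,16]. What we add is the use of these probabilities as branching weights, so that each recursive call is a conditional expectation. We are not aware of an earlier proof along these lines.

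## 5 Conclusion

On an axis-parallel binary tree, the BGShapvalue is the difference of two averages, and the rule of succession computes each in one traversal. This proves the result of Xu et al. by a single induction, with $O(m+d)$ arithmetic operations for a given instance, baseline and group. The same random ordering gives their leaf weights in closed form. These results concern the evaluation of given groups, and make no claim that greedy search finds a group of largest value.
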